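# On the extent of the robustness conferred by inexact matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Rothenhäusler proved that regression p-values computed after Mahalanobis matching survive a misspecification of size $n^{-1/2}$ in a fixed, bounded direction. This paper shows that the same p-values are valid uniformly over the whole $L^2$ ball of that radius, and along every contiguous sequence of null distributions. No smoothness is assumed, and covariates may be discrete, continuous or mixed. After pair matching, the regression may contain $o(n)$ arbitrary terms. In this generality, no test with comparable power tolerates a larger radius. Mild regularity of the covariates and treatments enlarges the radius by a power of $n$, and we find the best power that pair matching can achieve.

## 1 Introduction

### 1.1 Motivation

A common way to test for a treatment effect in observational data is to match on covariates and then run a regression in the matched sample. The usual justification is that matching makes the specification of the regression less important [7].

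Guo and Rothenhäusler [5, Theorems 1 and 2] made this precise. Suppose the regression function is linear apart from a term $h^\top g(X)$, where $g$ is fixed and bounded and $h=O(n^{-1/2})$. Then p-values based on robust standard errors are asymptotically valid after matching with replacement. They are also valid after optimal pair matching if all propensity scores are below one-half.

Their proof needs $g$ to stay fixed as $n$ grows, so that it is eventually almost constant within pairs. An analyst with a given sample cannot know that the omitted term varies so slowly. This leaves two possibilities.

(A) Matching may protect only against nonlinearities that it resolves within pairs. The worst-case error rate would then remain inflated at every sample size.

(B) The errors made in different pairs may cancel. Matching would then protect against every small nonlinearity, however rough.

### 1.2 Outline and overview of results

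Section 2 establishes (B) for the procedures of [5], without modifying them. Theorem 1 gives validity uniformly over $L^2$ balls and along all contiguous null sequences. Theorem 2 passes from a fixed regression model to $o(n)$ regressors. We then show that neither the condition on propensity scores nor the condition on covariates can be dropped, and that the radius cannot be enlarged.

Section 3 goes beyond the scale $n^{-1/2}$, still with no smoothness of the outcome model. If the propensity score is $a$-Hölder and at most one-half, the best radius available to pair matching is $n^{-1/2+a/(2a+d)}$, up to a factor $n^{o(1)}$. Optimal matching on rounded covariates attains it.

Earlier analyses control bias through close pairs or smooth outcome models. Abadie and Spiess [1] allow fixed misspecification, but assume that the average matching discrepancy is $o_P(n^{-1/2})$. Jin [10] proves root-$n$ balance of $C^2$ functions for $d\le3$, using squared distances, smooth positive densities on a cube, and smooth propensity scores bounded away from one-half. Viel et al. [18] obtain second-order bias bounds for smooth functions under matching with replacement. These results say more than ours for smooth functions in regular designs, but they do not cover arbitrary functions that change with $n$.

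For nearest neighbors in a fixed metric, limits of matching weights under density assumptions are studied in [3, 12, 16]. They are the closest precedents for our results with replacement. Their local calculations are unavailable for optimal pair matching, in which all pairs are determined jointly.

Our main tool adapts an idea from deterministic optimal transport: an $L^1$ contraction that commutes with translations preserves regularity [9, Remark 1.4]; see also [2]. We prove a version for random matchings in an estimated metric, and combine it with a smoothing argument in the manner of Kuznetsov [11].

### 1.3 Setting

The observations $(X_i,Y_i,Z_i)$, $i\le n$, are i.i.d., with binary treatment $Z_i$ and covariates $X_i\in\mathbb R^d$ for fixed $d$. Under unconfoundedness, Fisher's sharp null makes $Y$ independent of $Z$ given $X$. We call any distribution with this property a *null law*.

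Write $e(x)=P(Z=1\mid X=x)$ and $\|g\|_2^2=E_P\,g(X)^2$. Let $P_g$ be the null law of $(X,Y+g(X),Z)$ when $(X,Y,Z)\sim P$. Our baseline conditions are essentially those of [5].

**Assumption 1.** $P$ is a null law satisfying the following.

(a) *Overlap.* $e(X)\le1-\delta$ for some $\delta>0$, and $0<P(Z=1)<1/2$.

(b) *Moments.* $\|X\|$ and $Y$ have finite fourth moments.

(c) *Nonsingularity.* $\operatorname{Var}(X\mid Z=1)\succ0$ and $\operatorname{Var}(Y\mid X)>0$.

(d) *Linear baseline.* $E(Y\mid X)=\gamma+\beta^\top X$.

**Assumption 2.** The law of $X$ is carried by countably many disjoint Borel sets, called strata. Each stratum lies in an affine subspace, and on that stratum the law has a density with respect to the Lebesgue measure of the subspace. Single points are allowed as subspaces.

Assumption 2 covers continuous, discrete, mixed and zero-inflated covariates. The densities may be unbounded, discontinuous or zero.

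Both matching schemes use the sample Mahalanobis distance. *Pair matching* gives each treated unit a distinct control and minimizes the total distance, with ties broken without reference to outcomes. *Matching with replacement* gives each treated unit $i$ a nearest control. As in [5], ties then go to the control $j$ minimizing $|U_i-U_j|$, for auxiliary independent uniform variables $U_j$.

Let $W_i$ be the number of pairs containing unit $i$. We regress $Y$ on $(1,Z,X)$ with weights $W_i$. Let $T_n$ be the heteroskedasticity-robust (HC0) $t$-statistic for $Z$, and let $\hat p$ be its two-sided normal p-value. The positive results all prove that $T_n\rightsquigarrow N(0,1)$, so they cover one-sided tests too.

## 2 Uniform robustness to local misspecification

### 2.1 Matching protects against every local misspecification

**Theorem 1 (Uniform local robustness).** *Let $P$ satisfy Assumptions 1 and 2. For pair matching, assume also that $e(X)\le1/2$ almost surely. Fix $\alpha\in(0,1)$.*

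*(a) For every $h<\infty$,*
$$\sup_{\|g\|_2\le hn^{-1/2}}\big|P_g^n(\hat p<\alpha)-\alpha\big|\to0 .$$

*(b) If $Q_n$ is any sequence of null laws with $Q_n^n$ contiguous to $P^n$, then $Q_n^n(\hat p<\alpha)\to\alpha$.*

Part (a) replaces the finite-dimensional family of [5] by all square-integrable functions at once. In part (b), the covariate law, the propensity score and the whole conditional law of the outcome may change. Contiguity means that no specification test with vanishing size retains any power. Thus every undetectable departure from the model is harmless.

The proof splits $g$ into a local average and a remainder. Close pairs balance the local average. For the remainder, note that translating all covariates leaves the matching unchanged, while altering one observation changes the matched set very little. A small translation alters the law of each observation only slightly. Hence $g$ and its small translates have nearly the same expected imbalance, and the remainder has almost none.

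### 2.2 Matching removes dependence on large models

Theorem 3 of [5] shows that finitely many fixed specifications agree after matching. We allow the specifications to grow. For a linear space $V$ of measurable functions containing the constants, let $T_n(V)$ be the robust $t$-statistic from regressing $Y$ on $Z$ and $V$.

**Theorem 2 (Large models agree).** *Use pair matching under the conditions of Theorem 1, and suppose $\operatorname{Var}(Y\mid X)$ is bounded. Let the outcomes be $\mu_n(X_i)+\varepsilon_i$, where $\varepsilon=Y-E(Y\mid X)$ under $P$ and $\mu_n$ is arbitrary. If*
$$\dim V_n=o(n)\quad\text{and}\quad\inf_{v\in V_n}\|\mu_n-v\|_2=O(n^{-1/2}),$$
*then $T_n(V_n)=T_n^\circ+o_P(1)$, where $T_n^\circ\rightsquigarrow N(0,1)$ depends on neither $V_n$ nor $\mu_n$.*

No condition is placed on the basis or the leverages, and $\mu_n$ need not be near a linear function. Any data-driven choice among boundedly many such models gives the same statistic to first order.

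### 2.3 The conditions cannot be dropped

Sävje [14] showed that propensity scores above one-half can make pair matching inconsistent, and [5] argues informally that they also destroy local robustness. The next result confirms this. For continuous covariates and positive propensity scores, the condition in Theorem 1 is therefore necessary and sufficient.

**Proposition 1 (Large propensity scores).** *Let $P$ satisfy Assumption 1. Suppose $X$ has a density, $e(X)>0$ almost surely, and $P\{e(X)>1/2\}>0$. Then there is a bounded continuous $g$ such that, after pair matching,*
$$\lim_{h\to\infty}\limsup_{n\to\infty}P^n_{hg/\sqrt n}(\hat p<\alpha)=1\quad\text{for every }\alpha\in(0,1).$$

Assumption 2 is not needed for a fixed direction, by Lemmas B.2 and B.5. Without it, however, uniformity can fail.

**Example 1 (A singular covariate).** Let $Z\sim\text{Bernoulli}(1/4)$, $Y\sim N(0,1)$ and $X=\sum_{j\ge1}\theta^jJ_j$ be independent. The digits $J_j$ are i.i.d. and uniform on a set consisting of the point $1$ and $K-1$ points of $[0,1/4]$. Take $K$ large and then $\theta>0$ small. Under either scheme,
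$$\lim_{h\to\infty}\limsup_{n\to\infty}\sup_{\|g\|_\infty\le hn^{-1/2}}P_g^n(\hat p<\alpha)=1 .$$
Treatment is randomized here, so matching itself creates the bias.

Finally, the radius in Theorem 1 is the largest possible under its assumptions. Say that a test is *valid at radius $r_n$* if its asymptotic level holds uniformly over $P_g$ with $\|g\|_\infty\le r_n$. For a p-value, we require this at every level.

Let $\mathcal P$ consist of the laws with $X$ uniform on $[0,1]$, $0.2\le e\le0.4$, and $Y\sim N(0,1)$ independent of $(X,Z)$.

**Proposition 2 (No larger radius).** *Let $\lambda_n\to\infty$. Suppose a sequence of level-$\alpha$ tests is valid at radius $\lambda_nn^{-1/2}$ for every $P\in\mathcal P$. Then there are $P\in\mathcal P$ and constant effects $\tau_n$ with $\sqrt n\,\tau_n\to\infty$ against which the power has limit inferior at most $\alpha$.*

Regression after matching has power tending to one against all such effects. The proof uses a random-sign mixture of the kind in [13]; see [15] for a related impossibility result.

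## 3 Robustness beyond the local scale

### 3.1 Regular designs tolerate larger misspecification

Proposition 2 uses extremely rough propensity scores. To exclude them, suppose $X$ has a density $f$, put $f_1=ef$ and $f_0=(1-e)f$, and define
$$\omega(t)=\sup_{\|u\|\le t}\sum_{z=0,1}\int|f_z(x+u)-f_z(x)|\,dx .$$
Let $\rho_n$ equal $n^{-1/2}$ for $d=1$, $n^{-1/2}\log n$ for $d=2$, and $n^{-1/d}$ for $d\ge3$.

**Theorem 3 (A polynomially larger radius).** *In Theorem 1, suppose $X$ has a density and $\omega(t)=O(t^a)$ for some $a\in(0,1]$. Then $\hat p$ is valid at every radius $r_n=o\big(n^{-1/2}\rho_n^{-a/(1+a)}\big)$.*

Densities of bounded variation satisfy the condition with $a=1$. With four covariates, for example, arbitrary nonlinearities of size $o(n^{-3/8})$ are then harmless. The densities may have jumps and unbounded support, and the propensity score may equal one-half.

### 3.2 Coarser matching attains the best radius

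Now round each covariate down to a multiple of $t_n$ before matching, as in coarsened exact matching [8], but keep all treated units. The matching step, including tie-breaking, sees only the rounded covariates. The regression uses the original ones.

**Theorem 4 (Rounding and the optimal radius).** *Let $P$ satisfy Assumption 1, with $e(X)\le1/2$ in the case of pair matching. Assumption 2 is not required. Fix $a\in(0,1]$.*

*(a) If $t_n\to0$ and $t_n/\rho_n\to\infty$, both conclusions of Theorem 1 hold for matching on rounded covariates.*

*(b) Suppose $X$ is bounded, $e$ is $a$-Hölder, and $t_n=n^{-1/(2a+d)}$. After pair matching on rounded covariates, $\hat p$ is valid at every radius $r_n=o(n^{-1/2+a/(2a+d)})$.*

*(c) Let $\kappa>a/(2a+d)$, and take any outcome-blind rule that pairs every treated unit with a distinct control. There is a law $P$ as in (b), with $X$ uniform on a cube, at which $\hat p$ is not valid at radius $n^{-1/2+\kappa}$.*

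Part (a) repairs Example 1 and covers every distribution considered in [5]. Parts (b) and (c) identify the optimal exponent in every dimension. The obstruction is that a rule must locate the spare controls in order to leave them out, which is difficult when $e$ is close to one-half.

**Remark 1 (What is not settled).** The laws in (c) satisfy the conditions of Theorem 3, so the exponent there is sharp for pair matching when $d=2$. We do not determine the exponent for unrounded pair matching in other dimensions, or for matching with replacement. Theorem 2 is proved only for pair matching.

## References

1. A. Abadie and J. Spiess. Robust post-matching inference. *J. Amer. Statist. Assoc.* 117, 2022.
2. G. De Philippis, A. Mészáros, F. Santambrogio and B. Velichkov. BV estimates in optimal transportation and applications. *Arch. Ration. Mech. Anal.* 219, 2016.
3. L. Devroye, L. Györfi, G. Lugosi and H. Walk. On the measure of Voronoi cells. *J. Appl. Probab.* 54, 2017.
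4. N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
5. K. Guo and D. Rothenhäusler. On the statistical role of inexact matching in observational studies. *Biometrika* 110, 2023. arXiv:2204.13193.
6. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
7. D. Ho, K. Imai, G. King and E. Stuart. Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. *Polit. Anal.* 15, 2007.
8. S. Iacus, G. King and G. Porro. Causal inference without balance checking: coarsened exact matching. *Polit. Anal.* 20, 2012.
9. M. Jacobs, I. Kim and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557, 2020.
10. Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.
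11. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 1976.
12. Z. Lin, P. Ding and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2023.
13. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.
14. F. Sävje. On the inconsistency of matching without replacement. *Biometrika* 109, 2022.
15. R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
16. J. Sharpnack. On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408, 2019.
17. C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
18. S. Viel, L. Truquet and I. Yamane. Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633, 2025.

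## Appendix A. Proofs of main results

### A.1 Notation

Put $D_i=2Z_i-1$, $\xi_i=D_iW_i$ and $\varepsilon_i=Y_i-\gamma-\beta^\top X_i$. Let $\mathcal F_n$ contain the covariates, treatments and tie-breaking variables. Define
$$\Delta_n(g)=\frac1n\sum_i\xi_ig(X_i),\qquad \eta_n=\Big\|\frac1n\sum_i\xi_iX_i\Big\|,\qquad \bar d_n=\frac1n\sum_{\text{pairs }(i,j)}\|X_i-X_j\|,$$
$$s_n^2=\frac1n\sum_iW_i^2\varepsilon_i^2,\qquad T_n^\circ=\frac{\sum_i\xi_i\varepsilon_i}{\sqrt n\,s_n}.$$
Note that $\eta_n\le\bar d_n$. Constants $c,C$ may change from line to line.

To work under $P_g$, we sample from $P$ and add $g(X_i)$ to the outcomes. Let $\ell$ be the weighted least-squares affine fit of $D_i$ on $X_i$, let $R_i=D_i-\ell(X_i)$, and let $\hat\varepsilon_i$ be the residuals of the outcome regression. The Frisch–Waugh–Lovell theorem gives
$$T_n=\frac{\sum_iW_iR_i\{\varepsilon_i+g(X_i)\}}{\big(\sum_iW_i^2R_i^2\hat\varepsilon_i^2\big)^{1/2}}.\tag{1}$$

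If treated units outnumber controls, pair matching means a cheapest matching that uses every control. If there are no controls, neither scheme forms pairs.

### A.2 Proof of Theorem 1

We start with (b). Lemmas B.2 and B.5 give $T_n=T_n^\circ+o_P(1)$ under $P^n$. For $M<\infty$, define the bounded function
$$\psi(X,Y)=\varepsilon1\{|\varepsilon|\le M\}-E_P\big(\varepsilon1\{|\varepsilon|\le M\}\mid X\big),$$
and let $T_n^M$ be $T_n^\circ$ with $\psi_i=\psi(X_i,Y_i)$ in place of $\varepsilon_i$. By Lemma B.1(a), under $P^n$,
$$E\Big\{n^{-1/2}\sum_i\xi_i(\varepsilon_i-\psi_i)\Big\}^2=E\Big\{n^{-1}\sum_iW_i^2(\varepsilon_i-\psi_i)^2\Big\}\le CE(\varepsilon-\psi)^2 .$$
So whenever $M_n\to\infty$, we have $T_n-T_n^{M_n}\to0$ in probability under $P^n$, and hence under $Q_n^n$. By a diagonal argument, it suffices to prove $T_n^M\rightsquigarrow N(0,1)$ under $Q_n^n$ for each large fixed $M$.

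Let $g_n(x)=\int\psi(x,y)\,Q_n(dy\mid x)$, and let $H$ denote Hellinger distance. Contiguity implies $H(P,Q_n)=O(n^{-1/2})$, since otherwise the affinity of the product laws would vanish along a subsequence.

Let $H_x$ be the Hellinger distance between the two conditional laws of $Y$ given $X=x$. Since $\psi$ is conditionally centered under $P$, we have $|g_n(x)|\le CMH_x$. The triangle inequality, applied through $Q_n$, gives
$$\{E_PH_X^2\}^{1/2}=H(P_{X,Y},\,P_X\otimes Q_{n,Y\mid X})\le2H(P,Q_n).$$
Thus $\|g_n\|_2=O(n^{-1/2})$.

By Lemmas B.4(a) and B.1(a), the following hold under $P^n$:
$$\sqrt n\,\Delta_n(g_n)=o_P(1),\qquad \frac1n\sum_iW_i^2g_n(X_i)^2=o_P(1),\qquad\frac1n\sum_iW_i^4=O_P(1).$$
Also, $n^{-1}\sum_iW_i^2\psi_i^2$ is bounded away from zero in probability, as the treated units alone show. Contiguity transfers all four statements to $Q_n^n$.

Since $Q_n$ is a null law, the variables $\psi_i-g_n(X_i)$ are independent, bounded and centered given $\mathcal F_n$. By Chebyshev's inequality, the conditional variance of $n^{-1/2}\sum_i\xi_i\{\psi_i-g_n(X_i)\}$ differs from $n^{-1}\sum_iW_i^2\psi_i^2$ by $o_P(1)$. The conditional Lyapunov theorem now gives $T_n^M\rightsquigarrow N(0,1)$, proving (b).

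Taking $Q_n=P$ shows that $T_n^\circ\rightsquigarrow N(0,1)$. For (a), take any sequence with $\|g_n\|_2\le hn^{-1/2}$. Lemma B.4(a) gives $\sqrt n\,\Delta_n(g_n)=o_P(1)$, so Lemma B.5 gives $T_n=T_n^\circ+o_P(1)$. The sequence was arbitrary, so the convergence is uniform. ∎

### A.3 Proof of Theorem 2

Vectors are indexed by matched units. Let $\Pi$ be the orthogonal projection onto the evaluations of $V_n$. We first show that $\|\Pi D\|=o_P(\sqrt n)$. We have
$$n^{-1/2}\|\Pi D\|=\sup\Big\{\Delta_n(v):v\in V_n,\ \sum_iW_iv(X_i)^2\le n\Big\}.$$
Clipping such a $v$ at $\pm M$ changes $\Delta_n(v)$ by at most $1/M$.

We use two standard facts [6, Theorems 9.1, 9.4 and 9.5]. First, under every probability measure, the clipped class has an $L^1$ net of radius $\nu$ and size at most $\exp(C_{M,\nu}\dim V_n)$. Second, uniformly bounded classes with such $e^{o(n)}$ covering numbers obey a uniform law of large numbers.

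Apply the second fact to absolute differences of clipped functions. It shows that a deterministic $\nu$-net for $L^1(P)$ is an empirical $2\nu$-net with probability tending to one. Lemma B.4(b) balances all members of this net at once. Letting $\nu\to0$ and $M\to\infty$ proves the claim.

Write $\mu_n=v_n+g$ with $v_n\in V_n$ and $\|g\|_2=O(n^{-1/2})$. The vector $G=(g(X_i))$ has norm $O_P(1)$. Formula (1) holds with $R=D-\Pi D$, and its numerator is
$$D^\top\varepsilon+n\Delta_n(g)-(\Pi D)^\top\varepsilon-(\Pi D)^\top G .$$
The last three terms are $o_P(\sqrt n)$, by Lemma B.4(a), the conditional variance bound and Cauchy–Schwarz, respectively.

Let $\bar\sigma^2$ bound the conditional variance. The vector $\hat\varepsilon$ is the projection of $\varepsilon+G$ off a space of dimension at most $\dim V_n+1$. Hence
$$E(\|\hat\varepsilon-\varepsilon\|^2\mid\mathcal F_n)\le\bar\sigma^2(\dim V_n+1)+\|G\|^2,\qquad E(\hat\varepsilon_i^2\mid\mathcal F_n)\le\bar\sigma^2+\|G\|^2 .$$
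The denominator of (1) therefore differs from $\sqrt n\,s_n$ by at most
$$\|\hat\varepsilon-\varepsilon\|+\Big\{\sum_i(\Pi D)_i^2\hat\varepsilon_i^2\Big\}^{1/2}=o_P(\sqrt n).\qquad∎$$

### A.4 Proof of Proposition 1

The random measures $\pi_n=n^{-1}\sum_{\text{pairs}}\delta_{(X_i,X_j)}$ are tight. Pass to a subsequence converging in law to $\pi$. By Skorokhod's theorem, we may take this convergence to be almost sure, jointly with that of the sample moments and the empirical laws of both arms.

The marginals of $\pi$ have densities $f_1$ and $\tilde f_0\le f_0$. The unmatched controls have limiting density $f_0-\tilde f_0$, of mass $1-2P(Z=1)>0$. So $A=\{f_0>\tilde f_0\}$ has positive volume.

No unmatched control is closer to a treated unit than that unit's own match. Therefore, if $(x,y)$ is in the support of $\pi$ and $x\ne y$, the open Mahalanobis ball centered at $x$ with $y$ on its boundary meets $A$ in a null set. Then neither $x$ nor $y$ is a Lebesgue density point of $A$. It follows that $\tilde f_0=f_1$ almost everywhere on $A$. Moreover $f_1>0$ there, since $e>0$.

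The limiting Gram matrix of $(D,1,X)$ is nonsingular, because $\operatorname{Var}(X\mid Z=1)\succ0$ and both arms have positive mass. So $\ell$ converges to an affine function $\ell_\infty$, and for bounded continuous $g$,
$$\frac1n\sum_iW_iR_ig(X_i)\to\int g\chi,\qquad\chi=(1-\ell_\infty)f_1-(1+\ell_\infty)\tilde f_0 .$$
If $\chi=0$ almost everywhere, then $\ell_\infty$ vanishes almost everywhere on $A$, hence identically. This gives $f_1=\tilde f_0\le f_0$, contrary to assumption. Thus $\chi\ne0$ almost surely.

Take $g=\sum_j2^{-j}u_jg_j$, with $(g_j)$ dense in the unit ball of $C_0(\mathbb R^d)$ and $u_j$ independent and uniform on $[0,1]$. By Fubini's theorem, some realization of $g$ has $\int g\chi\ne0$ almost surely.

Under $P_{hg/\sqrt n}$, divide the numerator and denominator of (1) by $\sqrt n$. They become
$$n^{-1/2}\sum_iW_iR_i\varepsilon_i+h\int g\chi+o_P(1)\quad\text{and}\quad\Big(n^{-1}\sum_iW_iR_i^2\varepsilon_i^2\Big)^{1/2}+o_P(1),$$
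the latter by the residual estimate in the proof of Lemma B.5. Both normalized sums are tight and do not involve $h$. Letting $h\to\infty$ finishes the proof. ∎

### A.5 Proof of Example 1

Let $n=K^{k+1}$. A *cell* is a set on which the first $k$ digits are fixed. Its *light part* is where $J_{k+1}=1$, and the rest is its *heavy part*. For small $\theta$, distances within a cell are smaller than distances between cells. Likewise, distances within a heavy part are smaller than its distance to the light part. Let $g_k$ indicate the light parts.

Delete the treated units of every cell in which they are at least as numerous as the heavy controls. Let $N_{\rm del}$ be the number deleted. Its mean per cell tends to zero as $K\to\infty$, uniformly in $k$, by Chernoff's bound.

After this deletion, no pair crosses cells. This is clear with replacement. In pair matching, a cell that sends a treated unit elsewhere must have all its controls in use, so it receives more treated units than it sends. Summing over such cells gives a contradiction.

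Every cell with treated units then has a spare heavy control, so heavy treated units are matched to heavy controls. Each pair thus contributes a nonnegative amount to $\Delta_n(g_k)$.

Let $N_{\rm lone}$ count the light parts whose only occupant, before deletion, is one treated unit. Its mean per cell is $\frac14(1-1/n)^{n-1}\ge1/12$. Each such unit that survives deletion contributes one. By Lemma B.1(b), the original matching satisfies
$$n\Delta_n(g_k)\ge N_{\rm lone}-3N_{\rm del}.$$
Both counts have variance $O(n)$ by the Efron–Stein inequality. For large $K$, therefore, $\Delta_n(g_k)\ge c>0$ with probability tending to one. Apply Lemmas B.2 and B.5 to $hn^{-1/2}g_k$ and let $h\to\infty$. ∎

### A.6 Proof of Proposition 2

We may assume $\lambda_n\le\log n$. Put $\tau_n=(\lambda_n/n)^{1/2}$, and choose $n_k\uparrow\infty$ so that the numbers $c_k=\lambda_{n_k}^{-1/2}$ sum to at most $0.1$. Let $\zeta_k$ take independent random signs on $n_k^3$ equal subintervals of $[0,1]$, and set $e=0.3+\sum_kc_k\zeta_k$.

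Fix $n=n_k$, condition on the $\zeta_j$ with $j\ne k$, and write $e'=e-c_k\zeta_k$. With probability $1-O(1/n)$, the covariates fall in different subintervals. Up to this error in total variation, the signs at the sample points are i.i.d. Averaged over $\zeta_k$, the alternative with effect $\tau_n$ then has propensity score $e'$ and $Y\mid X,Z\sim N(\tau_nZ,1)$.

Compare it with the null law $P_g$, where
$$g=\tau_n\{e'+e'(1-e')\zeta_k/c_k\},\qquad\|g\|_\infty\le\lambda_nn^{-1/2}.$$
Bayes' rule gives $E(\zeta_k\mid X,Z)=c_k(Z-e')/\{e'(1-e')\}$, so $E(g\mid X,Z)=\tau_nZ$. The averaged null thus has propensity score $e'$, and $Y\mid X,Z$ is a mixture of laws $N(\tau_nZ+\vartheta,1)$ with $E\vartheta=0$ and $|\vartheta|\le2\lambda_nn^{-1/2}$.

The $\chi^2$ divergence of this mixture from $N(\tau_nZ,1)$ is $E\exp(\vartheta\vartheta')-1=O(\lambda_n^4/n^2)$, where $\vartheta'$ is an independent copy. Hence the two averaged $n$-sample laws are $o(1)$ apart in total variation. Fatou's lemma, applied twice, gives
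$$E_\zeta\liminf_k(\text{power at }n_k)\le E_\zeta\limsup_k(\text{worst-case size at }n_k)\le\alpha .$$
Some realization of $e$ has the required property. ∎

### A.7 Proof of Theorem 3

Let $\|g_n\|_\infty\le r_n$ and $t=\rho_n^{1/(1+a)}$. The average of $g_n$ over balls of radius $t$ has Lipschitz constant at most $Cr_n/t$. Lemmas B.2 and B.3 give
$$\Delta_n(g_n)=r_n\,O_P\{\rho_n/t+\omega(t)+n^{-1/3}\}=O_P(r_n\rho_n^{a/(1+a)})=o_P(n^{-1/2}).$$
Also $r_n\to0$ and $\eta_nr_n=O_P(\rho_nr_n)=o_P(n^{-1/2})$. Lemma B.5 yields $T_n=T_n^\circ+o_P(1)$. ∎

### A.8 Proof of Theorem 4

Let $\tilde X$ be the rounded covariate and $\tilde e=E\{e(X)\mid\tilde X\}$. For $|g|\le1$, put $g_z(\tilde X)=E\{g(X)\mid\tilde X,Z=z\}$. Where $\tilde e>0$,
$$g_1-g_0=\frac{E[g(X)\{e(X)-\tilde e\}\mid\tilde X]}{\tilde e(1-\tilde e)},$$
so $E(Z|g_1-g_0|)\le\delta^{-1}E|e(X)-\tilde e|$.

Given the information used for matching, the $X_i$ are independent. Chebyshev's inequality and Lemma B.1(a) therefore give, uniformly in $g$,
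$$\Delta_n(g)=\frac1n\sum_i\xi_ig_0(\tilde X_i)+O_P\big(E|e(X)-\tilde e|+n^{-1/2}\big).\tag{2}$$

*Part (a).* A function bounded by one on the grid has Lipschitz constant at most $2/t_n$. So the first term in (2) is $O_P(\rho_n/t_n)$, by Lemma B.2. Approximating $e$ in $L^1(P)$ by a Lipschitz function shows that $E|e(X)-\tilde e|\to0$.

Clipping, as in the proof of Lemma B.4, now gives the conclusion of Lemma B.4(a), and in particular $\eta_n=o_P(1)$. Together with Lemma B.1(a), these are the only properties of the matching used in Section A.2.

*Part (b).* Now $E|e(X)-\tilde e|=O(t_n^a)$. Since $\tilde e\le1/2$, the expected positive excess of treated units over controls at a grid point of probability $w$ is at most $\sqrt{nw}$. Summing over the $O(t_n^{-d})$ grid points gives $O\{(nt_n^{-d})^{1/2}\}$.

After the excess units are deleted, all optimal pairs agree exactly in $\tilde X$. By Lemma B.1(b), the first term in (2) is therefore $O_P\{(nt_n^d)^{-1/2}\}$. Thus $\Delta_n(g)=O_P(n^{-a/(2a+d)})$. The same bound holds for $\eta_n$, since $X$ is bounded. Lemma B.5 completes the proof.

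*Part (c).* We may assume $\kappa<1/2$. Let $X$ be uniform on $[-1,1]^d$, and let $Y\sim N(0,1)$ be independent of $(X,Z)$. Consider $a$-Hölder scores $e\in[1/4,1/2]$ that equal $1/2$ outside $[-1/2,1/2]^d$, but not everywhere. Suppose for contradiction that $\hat p$ is valid at radius $n^{-1/2+\kappa}$ for all of them.

We first show that validity forces balance. If $|g_n|\le1$, then $T_n$ is tight under the misspecification $n^{-1/2+\kappa}g_n$. The coefficients of $\ell$ are $O_P(1)$, so the denominator of (1) and the noise term in its numerator are $O_P(\sqrt n)$. Hence
$$\Delta_n(g_n)-\frac1n\sum_iW_i\ell(X_i)g_n(X_i)=O_P(n^{-\kappa}).\tag{3}$$

Write $\ell(x)=v^\top(x-\bar x)$, where $\bar x$ is the matched mean. Each coordinate of $E(X\mid Z=1)$ is at most $1/6$ in absolute value, so $\bar x\in[-2/3,2/3]^d$ with probability tending to one.

On each corner cube $B$ of side $1/6$ we have $e=1/2$, so $\Delta_n(1_B)\ge-O_P(n^{-1/2})$. Each such cube contains at least $cn$ treated units with probability tending to one. On the corner cube opposite to $v$, we have $\ell\le-\|v\|_1/6$. Applying (3) to the $2^d$ corner cubes gives $v=O_P(n^{-\kappa})$. Therefore
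$$\Delta_n(g_n)=O_P(n^{-\kappa})\quad\text{whenever }|g_n|\le1.\tag{4}$$

Next we choose $e$ at random. Pick $b<2a+d$ with $b>a/\kappa$, and disjoint cubes $B_k\subset[-1/2,1/2]^d$. Cut $B_k$ into cells of side $t_k$ and set $n_k=\lceil t_k^{-b}\rceil$. Take $t_k$ so small that the number of cells and $|B_k|t_k^an_k^\kappa$ both diverge.

Toss an independent fair coin for each cell. On heads, lower $e$ from $1/2$ by $t_k^a$ times a rescaled copy of a fixed nonzero Lipschitz bump, which takes values in $[0,1/4]$ and vanishes on the cell boundary. The resulting scores are $a$-Hölder.

Let $n=n_k$, and let $B_k^0$ be the union of the unaltered cells of $B_k$. The number $N_u(B)$ of unmatched controls in a set $B$ equals $n\Delta_n(1_B)$ plus the number of controls in $B$ minus the number of treated units in $B$. By (4),
$$N_u(B_k^0)=O_P(n^{1-\kappa}),\qquad N_u(B_k)\ge cn|B_k|t_k^a\ \text{ with probability tending to one}.$$
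So $N_u(B_k^0)/N_u(B_k)\to0$ in probability, under the joint law of coins and data.

However, the likelihood factorizes over the coins. The posterior log-odds for a cell of $B_k$ is a sum of terms of size $O(t_k^a)$, independent given the coins, with total mean and variance $O(nt_k^{2a+d})=O(t_k^{2a+d-b})$. By Bernstein's inequality and a union bound, all these log-odds lie in $[-1,1]$ with probability tending to one.

On that event, every cell is unaltered with posterior probability at least $1/4$. The ratio $N_u(B_k^0)/N_u(B_k)$ then has conditional mean at least $1/4$ given the data, a contradiction. ∎

## Appendix B. Supporting results

### B.1 Stability of optimal matchings

**Lemma B.1.** *Match in any Euclidean norm determined by the covariates.*

*(a) Suppose the units are independent, and each is a control with probability at least $\delta$ given its covariate and outcome. For every $q\ge1$, the conditional mean of $W_i^q$ given $Z_i$ and all covariates and outcomes is at most $C(q,d,\delta)$. For distinct covariates, this holds however ties are broken.*

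*(b) Fix the norm and delete a set $I$ of units. For each optimal matching of the full sample, some optimal matching of the reduced sample has signed weights $\xi'$ with*
$$\sum_j|\xi_j-\xi_j'|\le2\sum_{i\in I}\max(W_i,1),$$
*where $\xi'=0$ on $I$. For pair matching, the same holds starting from an optimal matching of the reduced sample.*

*Proof.* Part (a) is trivial for pair matching. With replacement, we use Stone's cone argument [17]. Suppose the covariates are distinct. Cover the space by a number of cones depending only on $d$, each with apex $X_i$ and angular diameter below $\pi/3$.

If $i$ is a nearest control of a treated unit in some cone, that unit is strictly closer to $X_i$ than every other control in the cone. So if the cone holds $l$ such units, its $l$ points closest to $X_i$ are all treated. This has conditional probability at most $(1-\delta)^l$, which gives the moment bound.

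For covariates that may coincide, append $rU_j$ to each $X_j$. If $r$ is small enough, depending only on the covariates, this reproduces the tie-breaking rule and makes the points distinct.

For (b) with replacement, only pairs containing a deleted unit need to change. For pair matching, it suffices to delete one unit. Give each possible pair a large constant minus its distance as a weight, so that optimal matchings have maximum weight.

The symmetric difference of optimal matchings of the two samples consists of alternating paths and cycles. A component avoiding the deleted unit can be switched in either matching, so switching it preserves optimality. After switching all such components in one of the matchings, at most one path remains. Only its two endpoints change status. ∎

**Lemma B.2.** *Under Assumption 1, with $e(X)\le1/2$ for pair matching, $\bar d_n=O_P(\rho_n)$. For each integrable $g$,*
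$$n^{-1}\sum_{\text{pairs}}|g(X_i)-g(X_j)|=o_P(1).$$
*The first statement also holds for the rounded covariates when $t_n\to0$.*

*Proof.* By [4, Theorem 1], the expected Wasserstein-1 distance between a law on $\mathbb R^d$ and its $k$-point empirical measure is at most $C\rho_k$ for $k\ge2$. The constant depends only on $d$ and a bound on the fourth moment. With probability tending to one, the Mahalanobis and Euclidean norms are equivalent with fixed constants. So it suffices to exhibit one cheap matching.

For pair matching, mark each control independently with probability $e/(1-e)$. Marked controls have the same covariate law as treated units, and the two counts differ by $O_P(\sqrt n)$. Match equally many of each optimally, at cost $O_P(n\rho_n)$. The unmarked controls form a positive fraction of the sample. Match the remaining treated units to them in index order, at cost $O_P(\sqrt n)$.

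With replacement, mark with probability $\delta e/(1-e)$. The expected distance from a treated unit to the nearest marked control is at most the Wasserstein distance above. These bounds are uniform over the rounded laws.

For the second statement, approximate $g$ in $L^1(P)$ by a Lipschitz function, and control the error by Lemma B.1(a). ∎

### B.2 Balance of arbitrary functions

Let $g^t(x)$ be the Lebesgue average of $g$ over the ball of radius $t$ centered at $x$. If $|g|\le1$, then $g^t$ has Lipschitz constant at most $C/t$.

**Lemma B.3.** *Suppose $X$ has a density and a finite second moment, and $e\le1-\delta$. Match in a Euclidean norm that is a measurable function of $\Gamma_n=\sum_{i\le n}(X_i,X_iX_i^\top)$. Let $t>0$, and let $\mathcal G$ be a finite set of functions bounded by one. With replacement, let $\mathcal G$ be a singleton. Then every optimal matching satisfies*
$$\max_{g\in\mathcal G}|\Delta_n(g-g^t)|\le C\Big\{\omega(t)+n^{-1/3}+\sqrt{n^{-1}\log|\mathcal G|}\Big\}\tag{5}$$
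*with probability tending to one, uniformly in $t$, $\mathcal G$ and the function defining the norm.*

*Proof. Step 1: the mean for a fixed norm.* The signed weights are almost surely unique. With replacement, ties in distance have probability zero. For pair matching, if a unit belongs to just one of two matchings, their costs agree only for a null set of values of its covariate.

Let $F=\sum_j\xi_jg(X_j)$. Suppose the units are independent, each with either the original law or its translate by $u$. By Lemma B.1, the conditional mean of $F$ given unit $i$ is within $C$ of the mean of $F$ for the sample without that unit. So switching the law of unit $i$ changes $EF$ by at most $C\omega(\|u\|)$.

Switch all $n$ units in turn. A common translation leaves the matching unchanged, so
$$\big|E\Delta_n(g)-E\Delta_n\{g(\cdot+u)\}\big|\le C\omega(\|u\|).$$
Averaging over $\|u\|\le t$ gives $|E\Delta_n(g-g^t)|\le C\omega(t)$.

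*Step 2: concentration for a fixed norm.* By Lemma B.1, resampling one unit changes $n\Delta_n(g-g^t)$ by a variable whose $L^q$ norm is at most $C_q$, for every $q$. The same bound holds for the Doob martingale differences. Burkholder's and Markov's inequalities give
$$P\big\{|\Delta_n(g-g^t)-E\Delta_n(g-g^t)|>n^{-1/3}\big\}\le C_qn^{-q/6}.$$
For pair matching the differences are bounded, so Azuma's inequality and a union bound handle all of $\mathcal G$. In both cases, (5) fails with probability smaller than any power of $1/n$, uniformly over fixed norms.

*Step 3: the estimated norm.* Delete the first $d+1$ units. For a possible value $v$ of $\Gamma_n$, let $B(v)$ be the event that some optimal matching of the remaining units, in the norm determined by $v$, violates (5). This event depends only on the remaining units. By Step 2, $\sup_vP\{B(v)\}$ decays faster than any power of $n$.

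We claim that $\Gamma_{d+1}$ has a Lebesgue density $\varrho$ on the product of $\mathbb R^d$ and the symmetric matrices. Writing the first $d+1$ covariates as the rows of $\mathbf X$, the differential of $\Gamma_{d+1}$ is
$$\mathbf H\mapsto(\mathbf H^\top\mathbf 1,\ \mathbf H^\top\mathbf X+\mathbf X^\top\mathbf H).$$
It is onto whenever $[\mathbf 1,\mathbf X]$ is invertible, which holds almost everywhere. This proves the claim.

Given the remaining units, $\Gamma_n$ is a translate of $\Gamma_{d+1}$. Fubini's theorem gives
$$P\big\{B(\Gamma_n),\ \varrho(\Gamma_{d+1})\le n,\ \|\Gamma_n\|\le n^2\big\}\le n\int_{\|v\|\le n^2}P\{B(v)\}\,dv\to0 .$$
The two added restrictions hold with probability tending to one. Finally, by Lemma B.1, restoring the deleted units changes the left side of (5) by $O_P(1/n)$. ∎

**Lemma B.4.** *Assume the conditions of Theorem 1.*

*(a) $\Delta_n(g_n)=o_P(1)$ whenever $\sup_n\|g_n\|_2<\infty$.*

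*(b) For pair matching, $\max_{g\in\mathcal G_n}|\Delta_n(g)|=o_P(1)$ for any sets $\mathcal G_n$ of uniformly bounded functions with $\log|\mathcal G_n|=o(n)$.*

*Proof.* Lemma B.1(a) gives $E\{n^{-1}\sum_iW_i|g(X_i)|\}\le CE|g(X)|$. So clipping $g_n$ at $\pm M$ costs at most $C\|g_n\|_2^2/M$ in expectation, which reduces (a) to bounded functions. The same inequality lets us discard all but finitely many strata.

It remains to treat functions $g1_A$ with $|g|\le1$, for one stratum $A$ of positive probability. All bounds below are uniform over the relevant set of functions.

Call a pair *crossing* if exactly one member lies in $A$. By Lemma B.2, there are $o_P(n)$ crossing pairs. This finishes the proof if $A$ is a point. Otherwise, define $g^t$ using balls in the subspace containing $A$. For fixed $t$,
$$|\Delta_n(g^t1_A)|\le C\bar d_n/t+o_P(1)=o_P(1).$$

Next, there is an optimal matching of the units in $A$ alone whose signed weights differ from the actual ones on $A$ by $o_P(n)$ in total. With replacement, reassign the treated members of crossing pairs. For pair matching, remove the members of crossing pairs. What remains of the matching in $A$ is optimal for the remaining units, and Lemma B.1(b) restores those removed.

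Condition on which units lie in $A$ and on all other units. Those in $A$ are i.i.d. with a density on the subspace. The Mahalanobis norm depends on them only through their sum and their sum of outer products. Lemma B.3 therefore gives
$$|\Delta_n\{(g-g^t)1_A\}|\le C\omega_A(t)+o_P(1),$$
where $\omega_A$ is the modulus $\omega$ for their law. Translation is continuous in $L^1$, so $\omega_A(t)\to0$ as $t\to0$. ∎

### B.3 Asymptotics of the robust $t$-statistic

**Lemma B.5.** *Suppose Assumption 1 holds, the weights obey the bound in Lemma B.1(a), and $\eta_n=o_P(1)$. Let $\|g_n\|_2=O(n^{-1/2})$ or $\|g_n\|_\infty\to0$. With outcomes $Y_i+g_n(X_i)$,*
$$T_n=\frac{s_nT_n^\circ+\sqrt n\,\Delta_n(g_n)+O_P(\sqrt n\,\eta_n\|g_n\|_2)+o_P(1)}{s_n+o_P(1)} .$$
*Moreover, $s_n$, $1/s_n$ and $T_n^\circ$ are $O_P(1)$.*

*Proof.* The last statement follows from the moment bound on the weights and from $s_n^2\ge n^{-1}\sum_iZ_i\varepsilon_i^2$.

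Consider the weighted Gram matrix of $(D_i,1,X_i)$, divided by $n$. The block linking $D_i$ to $(1,X_i)$ has norm $\eta_n$. The two diagonal blocks dominate those formed from treated units alone, which have positive definite limits. Hence the inverse is $O_P(1)$, and the coefficients of $\ell$ are $O_P(\eta_n)$.

Conditional centering of the errors and Cauchy–Schwarz give
$$\frac1n\sum_iW_i\,(D_i,1,X_i)\{\varepsilon_i+g_n(X_i)\}=O_P(n^{-1/2}+\|g_n\|_2).$$
This yields the stated numerator in (1). It also shows that the fitted coefficients converge to those of the baseline model.

With $L_i=1+\|X_i\|$, it follows that, uniformly in $i$,
$$|W_iR_i\hat\varepsilon_i-W_iR_i\varepsilon_i|+|W_iR_i\varepsilon_i-\xi_i\varepsilon_i|\le o_P(1)\,W_iL_i(|\varepsilon_i|+L_i)+O_P(1)\,W_iL_i|g_n(X_i)| .$$
The first term on the right has empirical mean square $o_P(1)$, by the fourth-moment assumptions. So does the second. This is immediate if $\|g_n\|_\infty\to0$. Otherwise it follows from $\max_iW_i^2L_i^2=O_P(\sqrt n)$ and $\sum_ig_n(X_i)^2=O_P(1)$. The denominator of (1) is therefore $\sqrt n\{s_n+o_P(1)\}$. ∎
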